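\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\begin{document}

\begin{center}
\textbf{Minimax estimation of a multivariate normal mean with unknown variance\\
and a bounded signal to noise ratio}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\sc Summary}
\end{center}
{\small
Let $X\sim N_p(\theta,\sigma^2I_p)$ and $S^2\sim\sigma^2\chi^2_k$ be independent, with $\sigma$ unknown and $\|\theta\|/\sigma\le m$. We study minimax estimation of $\theta$ under the loss $\|d-\theta\|^2/\sigma^2$. The minimax estimator is always unique, and its least favourable prior places $\theta/\sigma$ on finitely many spheres. Our main result is the unknown variance counterpart of the theorem of Bickel and Levit, and both conclusions of that theorem change. First, for fixed $(p,k)$ and $m\to\infty$, the minimax risk is $p-c(p,k)/m^2+o(m^{-2})$, where $c(p,k)$ is the value of a one-dimensional variational problem. It is strictly smaller than the known variance constant, and for fixed $p$ the gap is of exact order $k^{-1/2}$. Second, the least favourable law of $\|\theta\|/(m\sigma)$ converges to a purely atomic law, with one atom on the boundary and infinitely many others that accumulate only at zero. We also prove the conjecture of Kortbi and Marchand (2012) that the boundary uniform Bayes estimator is minimax for small $m$. It is minimax whenever $m\le\sqrt p$. For $p\ge2$, it is minimax if and only if $m\le m_0(p,k)$, the unique root of an explicit equation. We find the asymptotic value of this cutoff as $p\to\infty$, uniformly in $k$. In particular, it is equivalent to $p/\sqrt{2k}$ when $k=o(p)$.
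}

\section{Introduction}

\subsection{The model}

We observe
\begin{equation}\label{model}
X\sim N_p(\theta,\sigma^2I_p),\qquad S^2\sim\sigma^2\chi^2_k,\qquad\hbox{independent},
\end{equation}
where $p\ge1$ and $k\ge1$. This is the canonical form of a normal linear model with $p$ coefficients and $k$ residual degrees of freedom. The loss for estimating $\theta$ is $\|d-\theta\|^2/\sigma^2$, the associated risk is denoted by $R$, and the parameter space is
\[
\Theta(m)=\{(\theta,\sigma):\ \sigma>0,\ \lambda=\|\theta\|/\sigma\le m\}
\]
for a known $m>0$. We are interested in the minimax risk
\[
M(m)=\inf_\delta\ \sup_{\Theta(m)}R((\theta,\sigma),\delta),
\]
the infimum being over all estimators, and in the estimator and prior that attain it.

When $\sigma$ is unknown, it is a bound on $\lambda$ that lowers the minimax risk. Under a bound on $\|\theta\|$ alone, $X$ remains minimax (Kubokawa, 2005; Marchand and Strawderman, 2012). On $\Theta(m)$, the estimator $\frac{m^2}{m^2+p}X$ already shows that $M(m)\le pm^2/(m^2+p)$.

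\subsection{The estimators and previous findings}

For known $\sigma$, the problem is that of the bounded normal mean, and three groups of results describe it. The least favourable prior has finite radial support, by the analyticity argument of Ghosh (1964). For small $m$, it is uniform on the boundary (Casella and Strawderman, 1981; Berry, 1990). Marchand and Perron (2002) showed that this holds for $m\le\sqrt p$, and that the cutoff is about $1.151\sqrt p$ for large $p$. Finally, as $m\to\infty$, the minimax risk is
\begin{equation}\label{bickel}
p-\frac{4\gamma_p^2}{m^2}+o(m^{-2}),
\end{equation}
where $\gamma_p$ is the first positive zero of the Bessel function $J_{p/2-1}$ (Levit, 1980; Berkhin and Levit, 1980; Bickel, 1981). The constant $4\gamma_p^2$ is the least Fisher information of a law on the unit ball. For $p=1$ it equals $\pi^2$, and the rescaled least favourable priors approach the density $\cos^2(\pi t/2)$ on $[-1,1]$.

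For unknown $\sigma$, work on $\Theta(m)$ has concentrated on dominance. A central estimator is $\delta_{BU}$, the generalized Bayes estimator for which $\theta/\sigma$ is uniform on the sphere of radius $m$ and $\sigma$ has the measure $d\sigma/\sigma$. It is the best equivariant estimator when $\lambda=m$ (Kariya, Giri and Perron, 1988). Kubokawa (2005) gave Bayes improvements on $X$ for $p=1$. Kortbi and Marchand (2012) proved that $\delta_{BU}$ dominates both $X$ and the maximum likelihood estimator when $p\ge2$ and $m\le\sqrt p$. They left minimaxity and admissibility open, conjectured that $\delta_{BU}$ is minimax for small $m$, and asked for better Bayes estimators when $m$ is large. We know of no earlier determination of a minimax estimator on $\Theta(m)$, or of the second order term of $M(m)$.

We obtain counterparts of all three groups of results.
\begin{enumerate}
\item[{\bf (i)}] The minimax estimator is unique, hence admissible, and is generalized Bayes for a prior on finitely many spheres (Theorem \ref{structure}).
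\item[{\bf (ii)}] For fixed $(p,k)$, we have $M(m)=p-c(p,k)/m^2+o(m^{-2})$, and the rescaled least favourable priors have a discrete limit (Theorem \ref{large}). The constant in (\ref{bickel}) is not attained for any finite $k$, and it is approached at the exact rate $k^{-1/2}$ (Theorem \ref{constant}).
\item[{\bf (iii)}] The estimator $\delta_{BU}$ is minimax for $m\le\sqrt p$. For $p\ge2$ we find the exact cutoff (Theorem \ref{cutoff}). It is of larger order than $\sqrt p$ when $k=o(p)$ (Corollary \ref{highdim}).
\end{enumerate}
The reason behind {\bf (ii)} is that, for large $m$, $X$ determines $\theta$ with small relative error, whereas $S$ determines $\sigma$ only up to a random factor. The ratio $\lambda/m$ thus cannot be estimated consistently. The limiting problem is a decision problem for a gamma scale parameter, and it replaces the differential eigenvalue problem behind (\ref{bickel}).

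Section 2 contains risk representations and properties of Bayes estimators. The minimax results are in Section 3, and Section 4 lists what remains open. Subsection 2.3 is needed only for {\bf (iii)}.

\section{Preliminary results}

\subsection{The invariance structure and risk function}

Throughout, we put
\[
a=\frac{p+k}2,\qquad b=\frac p2,\qquad \kappa=\frac k2+1,\qquad D^2=\|X\|^2+S^2,\qquad U=\frac{\|X\|^2}{D^2}.
\]
Estimators that are equivariant under orthogonal transformations and changes of scale have the form $\delta_h=h(U)X$. Their risk $R(\lambda,\delta_h)$ depends only on $\lambda$. We compute it with $\sigma=1$, and write $Z=X-\theta$.

Let $N$ be Poisson with mean $\lambda^2/2$, and represent $\|X\|^2$ as $\chi^2_{p+2N}$. Given $N=j$, the variables $D^2\sim\chi^2_{2(a+j)}$ and $U\sim\hbox{Beta}(b+j,k/2)$ are independent. Differentiating $E\,g(\|X\|^2,S^2)$ in $\lambda$ under both representations gives
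\begin{equation}\label{poisson}
E[\theta'X\,g(\|X\|^2,S^2)]=E[2N\,g(\|X\|^2,S^2)]
\end{equation}
for bounded $g$, and then by truncation whenever both sides converge absolutely.

We write $E_j$ for integration of a function of $u$ against $\hbox{Beta}(b+j,k/2)$. For $g$ smooth on $[0,1]$,
\begin{align}
(b+j)E_{j+1}g&=(a+j)E_j[ug],\label{B1}\\
E_j[\{(a+j)u-(b+j)\}g]&=E_j[u(1-u)g'],\label{B2}\\
(a+j)(E_{j+1}g-E_jg)&=E_{j+1}[(1-u)g'].\label{B3}
\end{align}
The first identity compares the densities and holds for any bounded $g$. The second is an integration by parts, and the third combines the other two.

\begin{lemma}\label{risk}
Let $h$ be bounded and measurable. Then
\begin{enumerate}
\item[{\bf (a)}] $R(\lambda,\delta_h)=2E\,r_N$, where $r_j=j+(a+j)E_j[uh^2]-2jE_jh$;
\item[{\bf (b)}] $R(\lambda,\delta_h)=p+E[(1-h(U))^2\|X\|^2-2(1-h(U))(p+k-S^2)]$;
\item[{\bf (c)}] for $\lambda>0$ and $p_\lambda=p-\frac{2(p+k)}{\lambda^2+2(p+k)}$,
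\[
R(\lambda,\delta_h)\ \ge\ \frac{\lambda^2p_\lambda}{\lambda^2+p_\lambda}\ \ge\ p-\frac{p^2+2p+2k}{\lambda^2}.
\]
\end{enumerate}
\end{lemma}

\noindent{\bf Proof.} Part {\bf (a)} follows by expanding the loss and using (\ref{poisson}).

For {\bf (b)}, the score of the family $(t\theta,t)$ at $t=1$ is $\Lambda=Z'X+S^2-p-k$. The law of $U$ does not depend on $t$, so $E[\Lambda(1-h(U))]=0$. Insert this in the expansion of $E\|Z-(1-h(U))X\|^2$.

For {\bf (c)}, write $E\delta_h=\Psi(\lambda)\theta$ and take $\theta$ along the first axis. The first coordinate of $\delta_h$ has covariance $\lambda\Psi$ with $\Lambda$, and ${\rm Var}\,\Lambda=\lambda^2+2(p+k)$. For $i\ge2$, coordinate $i$ has covariance $\Psi$ with $Z_i$. By the Cauchy--Schwarz inequality, $R\ge\lambda^2(1-\Psi)^2+p_\lambda\Psi^2$. Minimizing over $\Psi$ gives the first bound, which is at least $p_\lambda-p^2/\lambda^2$. \qed

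\medskip
For known $\sigma$, risk bounds of the kind in {\bf (c)} are found in Marchand (1993).

\subsection{Bayes estimators}

Let $\pi$ be a probability measure for $\lambda$ on $[0,m]$. We associate with it the improper prior $\Pi$ under which $\theta/\sigma$ is spherically symmetric with radial law $\pi$ and, independently, $\sigma$ has the measure $d\sigma/\sigma$. With $F(a,b,z)=\sum_{j\ge0}\frac{(a)_j}{(b)_j}\frac{z^j}{j!}$, set
\[
f_\pi(u)=\int e^{-\lambda^2/2}F(a,b,\lambda^2u/2)\,d\pi(\lambda),\qquad
h_\pi=\frac{f_\pi'}{af_\pi+uf_\pi'},\qquad \delta_\pi=h_\pi(U)X .
\]

\begin{lemma}\label{bayes}
We have $0\le h_\pi\le m^2/p$. The estimator $\delta_\pi$ minimizes $\int R(\lambda,\delta_h)\,d\pi$ over bounded $h$, and it is the generalized Bayes estimator for $\Pi$. Moreover, $h_\pi$ determines $\pi$.
\end{lemma}

\noindent{\bf Proof.} For a point mass at $\lambda$ and $z=\lambda^2u/2$, we have
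\[
f'=\frac{\lambda^2}p\,ae^{-\lambda^2/2}F(a+1,b+1,z),\qquad af+uf'=ae^{-\lambda^2/2}F(a+1,b,z).
\]
Termwise comparison and integration give the bound. Since $E_jg=\frac{(a)_j}{(b)_j}E_0[u^jg]$, Lemma \ref{risk}(a) gives
\[
\int R(\lambda,\delta_h)\,d\pi=\int\lambda^2d\pi+2E_0[u\{(af_\pi+uf_\pi')h^2-2f_\pi'h\}],
\]
which $h_\pi$ minimizes pointwise.

Regard the likelihood as a function of the separate variables $x$ and $D^2$, proportional to $\sigma^{-2a}\exp\{-(D^2-2\theta'x+\|\theta\|^2)/(2\sigma^2)\}$. Integrating its series against $\Pi$ gives a constant multiple of $L=D^{-2a}f_\pi(\|x\|^2/D^2)$. The generalized Bayes estimator is the ratio of the posterior means of $\theta/\sigma^2$ and $1/\sigma^2$. This ratio is $\nabla_xL/(-2\,\partial L/\partial D^2)=h_\pi(u)x$.

Finally, $h_\pi$ determines $f_\pi'/f_\pi$. It thus determines the moments $\int\lambda^{2j}e^{-\lambda^2/2}d\pi$ up to a common factor, and hence $\pi$. \qed

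\subsection{The boundary uniform estimator}

The point mass at $m$ gives $\delta_{BU}$, in the form found in Kortbi and Marchand (2012). In this subsection, $h$ denotes its multiplier, and
\[
\nu=\frac{m^2}2,\qquad f(u)=F(a,b,\nu u),\qquad y=\frac{uf'}f,\qquad H=uh=\frac y{a+y},\qquad \mu=\frac{uH'}H .
\]
Note that $uh'=-(1-\mu)h$. Since $H$ is a function of $\nu u$, we also have $\nu\,\partial h/\partial\nu=\mu h$.

\begin{lemma}\label{shape}
On $(0,1]$,
\begin{enumerate}
\item[{\bf (a)}] $\nu(1-H)=(b-1)h+H'+\kappa uh^2$;
\item[{\bf (b)}] $0<H<1$, $H'>0$, $H''<0$, $H'''>0$, $h'<0$ and $h''>0$;
\item[{\bf (c)}] $\frac{1-H}{2-H}\le\mu<1$ and $h\le\nu/y$;
\item[{\bf (d)}] if $p\ge2$, then $(2H-1)H'''\le-\nu H''$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof.} {\bf (a)} Let $v=uy'/y$, so that $\mu=v(1-H)$. Kummer's equation $uf''+bf'=\nu(af+uf')$ becomes
\begin{equation}\label{kummer}
\nu u=H\,(y+b-1+v).
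\end{equation}
Multiply by $(1-H)/u$ and use $y(1-H)=aH$.

{\bf (b)} When $\lambda=m$, the quantities $y$ and $uy'$ are the mean and variance of $N$ given $U=u$. Hence $H'>0$ on $(0,1]$, and also $H'(0)=\nu/b>0$. Multiplying {\bf (a)} by $u$ and differentiating two and three times gives
\begin{align}
uH'''+(b+1+\nu u+2\kappa H)H''&=-2H'(\nu+\kappa H'),\label{H3}\\
uH''''+(b+2+\nu u+2\kappa H)H'''&=-3H''(\nu+2\kappa H').\nonumber
\end{align}
If $uY'+AY>0$ on $[0,1]$ and $A(0)>0$, then $Y(0)>0$ and $Y$ can have no first zero. Apply this to $Y=-H''$ and then to $Y=H'''$. The claims on $h$ follow from $h(u)=\int_0^1H'(tu)\,dt$.

{\bf (c)} We have $\mu<1$ because $h'<0$. We claim that $v>1/(2-H)$. This holds at $0$, where $v=1$. Logarithmic differentiation of (\ref{kummer}) gives
\[
uv'=(1-\mu)(y+b-1+v)-yv.
\]
At a first point where $v=1/(2-H)$, we would have $1-\mu=v>1/2$. Therefore
\[
uv'=v(b-1+v)\ge v(v-\tfrac12)=\tfrac12v^2H>\mu v^2H=u\,\{1/(2-H)\}',
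\]
which is impossible at such a point. The claim gives the lower bound on $\mu$ and, through (\ref{kummer}), the bound on $h$.

{\bf (d)} Let $Y=-(\nu u+2\kappa H)H''-uH'''$. By (\ref{H3}), also $Y=2H'(\nu+\kappa H')+(b+1)H''$. Hence
\[
uY'+(b+1)Y=-H''\{(b-1)\nu u+2\kappa H(b+1-2\mu)\}\ge0 .
\]
Thus $u^{b+1}Y$ is nondecreasing, and $Y\ge0$. Only the case $H>1/2$ needs proof. By {\bf (a)}, $\nu u(1-H)\ge\kappa H^2\ge\kappa H(2H-1)$, so that $(2H-1)(\nu u+2\kappa H)\le\nu u$. Combine this with $Y\ge0$. \qed

\begin{lemma}\label{convex}
For $p\ge2$ and every $m$, $R(\lambda,\delta_{BU})$ is strictly convex in $\lambda^2$. For $p=1$ and $m\le1$, its derivative changes sign at most once, and then from negative to positive. In both cases, its maximum on $[0,m]$ is attained at $0$ or at $m$.
\end{lemma}

\noindent{\bf Proof.} Let $d_j=r_{j+1}-r_j$, so that $dR/d\lambda^2=E\,d_N$. By (\ref{B3}),
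\begin{equation}\label{dj}
d_j=E_{j+1}\Big[(1-h)^2+2(1-u)h'\Big(H-\frac j{a+j}\Big)\Big].
\end{equation}
Suppose that $p=1$, $m\le1$ and $j\ge1$. Where $y\le1$, we have $H\le1/(a+1)$ and the integrand is nonnegative. Where $y>1$, we have $H-j/(a+j)\le H(1-1/y)$, $|h'|H\le h^2$ and $h\le1/(2y)$. The integrand is then at least $h^2\{(2y-1)^2-2(1-1/y)\}>0$. So $d_j\ge0$ for $j\ge1$, and $e^{\lambda^2/2}E\,d_N$ is nondecreasing in $\lambda$.

Now let $p\ge2$. It suffices to show that $d_{j+1}>d_j$. Set $V=uh^2$, $P=V-2H$ and
\begin{equation}\label{Q}
Q=2bh+2u(1-u)h'=2(b-1)h+2H+2(1-u)H' .
\end{equation}
By (\ref{B2}), $r_j=j+(a+j)E_jP+E_jQ$. Taking differences twice with (\ref{B3}) gives
\[
(a+j)(a+j+1)(d_{j+1}-d_j)=E_{j+2}\big[(a+j)(1-u)^2P''+\{(1-u)^2Q'\}'\big].
\]
By (\ref{B2}) with $g=(1-u)P''$, the first term of the integrand may be replaced by
\[
(1-u)^2\{(\kappa-3)P''-uP'''\}+\kappa u(1-u)P''.
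\]
Since $uV=H^2$, the right side becomes $E_{j+2}[(1-u)^2K_1+(1-u)K_2]$, with
\[
K_1=\kappa V''-(H^2)'''+2H'''+2(b-1)h'',\qquad K_2=\kappa uV''-2\kappa H''-4(b-1)h' .
\]
In $K_1$, substitute for $\kappa V$ from Lemma \ref{shape}(a). In $K_2$, use $V''=2hH''+2uh'^2$. This gives
\begin{align*}
K_1&=\{-\nu H''-(2H-1)H'''\}-6H'H''+(b-1)h'',\\
K_2&=2\kappa\{u^2h'^2-(1-H)H''\}-4(b-1)h'.
\end{align*}
Both are positive by parts (b) and (d) of Lemma \ref{shape}. \qed

\medskip
It remains to compare the two endpoint values, which we regard as functions of $\nu$:
\[
\rho_0=\frac{R(0,\delta_{BU})}p=E_1h^2,\qquad \rho_1=\frac{R(m,\delta_{BU})}p\le\frac{m^2}{m^2+p}.
\]

\begin{lemma}\label{ends}
\begin{enumerate}
\item[{\bf (a)}] If $p\ge2$, then $\rho_0-\rho_1$ has a positive derivative at each of its zeros in $(0,\infty)$.
\item[{\bf (b)}] We have $\rho_0<\rho_1$ if $p\ge2$ and $m=\sqrt p$, and also if $p=1$ and $m\le1$.
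\item[{\bf (c)}] We have $\rho_0>\rho_1$ for all large $m$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof.} Write $\delta=\delta_{BU}$ and $r=p\rho_1$, and let $E$ refer to $\lambda=m$. Optimality of $h$ at $\lambda=m$ gives
\begin{equation}\label{orth}
E[g(U)X'(\theta-\delta)]=0\qquad\hbox{for all bounded }g .
\end{equation}
In particular, $r=E[\theta'(\theta-\delta)]=E[Z'\delta]$.

{\bf (a)} We first show that, for every $m$,
\begin{equation}\label{logistic}
\nu\rho_1'\le\rho_1(1-\rho_1).
\end{equation}
Let $A$ be the Jacobian of $\delta$ with respect to $x$. It is symmetric, its trace is $Q(U)$, and $AX=g(U)X$ for a bounded $g$. Because $h$ is optimal at $\lambda=m$, we may differentiate $r$ with $\delta$ held fixed. Using (\ref{orth}) and then Stein's identity given $S$, we obtain
\[
\nu r'=r-E[(\theta-\delta)'A\theta]=r+E[(\theta-\delta)'AZ]=r-E\,{\rm tr}A^2+E[(\theta-\delta)'\nabla_xQ(U)].
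\]
Since $E\,{\rm tr}A=E[Z'\delta]=r$, we have $E\,{\rm tr}A^2\ge r^2/p$. As $\nabla_xU=2(1-U)X/D^2$, identity (\ref{poisson}) shows that the last term equals
\[
2E\Big[(1-U)Q'(U)\Big\{\frac N{a+N-1}-H(U)\Big\}\Big].
\]
By (\ref{Q}), $Q'=2(b-1)h'+2(1-u)H''\le0$. Given $U=u$, the probabilities $w_j$ of $N$ satisfy $(j+1)w_{j+1}=\nu u\frac{a+j}{b+j}w_j$. Chebyshev's association inequality therefore gives
\[
y=\nu u\,E\Big[\frac{a+N}{b+N}\,\Big|\,u\Big]\le(a+y)\,E\Big[\frac{\nu u}{b+N}\,\Big|\,u\Big]=(a+y)\,E\Big[\frac N{a+N-1}\,\Big|\,u\Big].
\]
So the last term is nonpositive, and (\ref{logistic}) follows.

Now suppose that $\rho_0=\rho_1$. Strict convexity gives $d_0<0$. By (\ref{dj}) and $1-\mu\le1/(2-H)$,
\[
0>d_0\ge E_1\Big[\frac{H(1-h)^2-2(1-u)h^2}{2-H}\Big]=E_1\Big[\frac H{2-H}\Big]-\rho_0 .
\]
We have $2\mu\ge1-H/(2-H)$, and both this lower bound and $h^2$ are decreasing. Hence
\[
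\nu\rho_0'=2E_1[\mu h^2]\ge\rho_0\Big(1-E_1\Big[\frac H{2-H}\Big]\Big)>\rho_0(1-\rho_0)\ge\nu\rho_1'.
\]

{\bf (b)} Let $\tau=m^2/p$, $\bar h=E_1h$ and $t=E_1[(1-\mu)h]\le\bar h$. By (\ref{poisson}), $E[\theta'\delta]=m^2E[E_{N+1}h]<m^2\bar h$. Thus $\rho_1>\tau(1-\bar h)$. Apply $\frac abE_0$ to Lemma \ref{shape}(a), and use (\ref{B1}) and (\ref{B2}). The result is $\kappa\rho_0=a\tau-(\nu+a)\bar h+t$, that is,
\begin{equation}\label{sum}
\kappa\{\tau(1-\bar h)-\rho_0\}=(1-b)\tau+\{a(1-\tau)+(2b-1)\tau\}\bar h-t .
\end{equation}
It suffices to show that the right side is nonnegative. If $p\ge2$ and $\tau=1$, it is at least $(b-1)(2\bar h-1)$, and $1-\bar h<\rho_1\le1/2$.

Let $p=1$. At $\tau=1$, (\ref{sum}) and $\rho_0\ge\bar h^2$ give $\kappa(\bar h^2+\bar h-1)\le\bar h-1/2$. As $\kappa\ge3/2$, this forces $\bar h\le2/3$. Since $h$ increases with $m$, the same bound holds for all $\tau\le1$. Then $H\le h(1)\le2/3$, so $t\le3\bar h/4$. As $a\ge1$, the right side of (\ref{sum}) is at least $\tau/2-(\tau-1/4)\bar h\ge0$.

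{\bf (c)} Lemma \ref{shape}(a) gives $\nu u(1-H)\le b+\kappa$, so $h(u)\to1/u$ as $m\to\infty$. By Fatou's lemma, $\liminf\rho_0\ge E_1u^{-2}>1$, whereas $\rho_1<1$. \qed

\section{Minimaxity results}

We call $\pi$ least favourable if it maximizes $r(\pi)=\int R(\lambda,\delta_\pi)\,d\pi$ over probability measures on $[0,m]$.

\begin{theorem}\label{structure}
For all $(p,k,m)$ there is a unique least favourable $\pi_m$. Its support is finite, $M(m)=r(\pi_m)$, and $R(\lambda,\delta_{\pi_m})=M(m)$ on the support. The estimator $\delta_{\pi_m}$ is, up to null sets, the only minimax estimator on $\Theta(m)$ among all estimators. In particular, it is admissible on $\Theta(m)$.
\end{theorem}

\noindent{\bf Proof.} The function $r$ is an infimum of weakly continuous functions, so it has a maximizer $\pi$. Fix $\lambda\in[0,m]$, and let $\pi^t$ be the mixture of $\pi$ and the point mass at $\lambda$ with weights $1-t$ and $t$. Then
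\[
r(\pi)\ge r(\pi^t)\ge(1-t)r(\pi)+tR(\lambda,\delta_{\pi^t}).
\]
Letting $t\to0$ gives $R(\lambda,\delta_\pi)\le r(\pi)$ by bounded convergence, and equality must hold on the support of $\pi$. The risk is an entire function of $\lambda^2$. It is not constant, by Lemma \ref{risk}(c) and $r(\pi)<p$. So the support is finite.

To pass to all estimators, we use the method of Stein (1959) in the variable $\log\sigma$; see Maruyama and Strawderman (2020) for related admissibility results. Let $\delta$ have risk at most $r(\pi)$ on $\Theta(m)$. By strict convexity of the loss, it is enough to treat nonrandomized $\delta$. Put
\[
\Delta=\frac{\delta-\delta_\pi}\sigma,\qquad \Delta_0=\frac{\delta_\pi-\theta}\sigma,\qquad g(s)=e^{-\epsilon|\log s|},\qquad L=\Big|\log\frac D\sigma\Big|,
\]
with $0<\epsilon\le1/4$. Let $\langle\cdot\rangle$ denote integration over the data and $\Pi$. Then $A=\langle g(\sigma)\|\Delta\|^2\rangle$ is finite, and the risk inequality reads $A+2\langle g(\sigma)\Delta'\Delta_0\rangle\le0$. We have
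\[
|g(D)-g(\sigma)|\le\epsilon Le^{L/4}g(\sigma),\qquad \int g(\sigma)\,\frac{d\sigma}\sigma=\frac2\epsilon,
\]
and $E[\|\Delta_0\|^2L^2e^{L/2}]$ is bounded on $\Theta(m)$. Hence $\langle g(D)\Delta'\Delta_0\rangle$ converges absolutely. It vanishes because $\delta_\pi$ is generalized Bayes. The Cauchy--Schwarz inequality now gives
\[
A\le2\langle\{g(D)-g(\sigma)\}\Delta'\Delta_0\rangle\le C\sqrt{\epsilon A},
\]
with $C$ free of $\epsilon$. Letting $\epsilon\to0$, we get $\langle\|\Delta\|^2\rangle=0$ by monotone convergence. Thus $\delta=\delta_\pi$ almost everywhere. This proves that $M(m)=r(\pi)$ and that the minimax estimator is unique. Lemma \ref{bayes} then gives uniqueness of $\pi$. \qed

\subsection{Large parameter spaces}

We now write equivariant estimators as $\{1-\psi(W)/m^2\}X$, with $W=m^2S^2/\|X\|^2$. For $\ell>0$, let $\phi_\ell(w)\propto\ell^kw^{k/2-1}e^{-\ell^2w/2}$ be the density of $\chi^2_k/\ell^2$, and define
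\[
G_\psi(\ell)=\int_0^\infty\{2(p+k-\ell^2w)\psi(w)-\ell^2\psi^2(w)\}\phi_\ell(w)\,dw .
\]
For bounded $\psi$, Lemma \ref{risk}(b) and conditioning on $X$ give the exact identity
\begin{equation}\label{gain}
m^2\{p-R(\lambda,\delta)\}=E_\lambda\,G_\psi(\|X\|/m).
\end{equation}
Let $\mathcal C$ be the class of bounded measurable $\psi$ that have a limit at infinity. For $\psi\in\mathcal C$, the function $G_\psi$ is $O(1+\ell^2)$ and is continuous on $[0,\infty)$, with $G_\psi(0)=2p\psi(\infty)$. Define
\begin{equation}\label{defc}
c(p,k)=\sup_{\psi\in\mathcal C}\ \min_{0\le\ell\le1}G_\psi(\ell),\qquad
\mathcal I(\pi)=\sup_{\psi\in\mathcal C}\int G_\psi\,d\pi ,
\end{equation}
where $\pi$ is now a probability measure for $\ell$. If $\pi(\{0\})=0$, pointwise maximization in $w$ leads to
\begin{equation}\label{psipi}
\psi_\pi(w)=(p+k)\,\frac{\int\ell^ke^{-\ell^2w/2}\,d\pi(\ell)}{\int\ell^{k+2}e^{-\ell^2w/2}\,d\pi(\ell)}-w ,
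\end{equation}
and truncation of $\psi_\pi$ shows that $\mathcal I(\pi)=\iint\ell^2\psi_\pi^2\phi_\ell\,dw\,d\pi$. The functional $\mathcal I$ takes the place of the Fisher information in Bickel (1981).

\begin{theorem}\label{large}
Fix $p\ge1$ and $k\ge1$, and let $m\to\infty$.
\begin{enumerate}
\item[{\bf (a)}] $M(m)=p-c(p,k)/m^2+o(m^{-2})$.
\item[{\bf (b)}] Among probability measures on $[0,1]$, $\mathcal I$ has a unique minimizer $\pi_\infty$, and $\mathcal I(\pi_\infty)=c(p,k)$. The law of $\lambda/m$ under $\pi_m$ converges weakly to $\pi_\infty$. The minimax estimator is $\{1-\psi_m(W)/m^2\}X$, where $\psi_m\to\psi_{\pi_\infty}$ locally uniformly on $(0,\infty)$.
\item[{\bf (c)}] The law $\pi_\infty$ is purely atomic. Its atoms form an infinite sequence $1=\ell_1>\ell_2>\cdots$ that tends to $0$.
\item[{\bf (d)}] For each $\epsilon\in(0,1)$, the number of support points of $\pi_m$ in $[\epsilon m,m]$ remains bounded.
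\end{enumerate}
\end{theorem}

\noindent{\bf Proof.} Write $c=c(p,k)$ and $c_m=m^2\{p-M(m)\}$.

{\it Step 1: first bounds.} For $\psi\in\mathcal C$, the right side of (\ref{gain}) at $\lambda=m\ell$ tends to $G_\psi(\ell)$, uniformly in $\ell\in[0,1]$. Hence $\liminf c_m\ge c$. The choice $\psi\equiv p$ gives $c\ge p^2$, and Lemma \ref{risk}(c) gives $c_m\le p^2+2p+2k$.

Take any sequence $m\to\infty$ along which $c_m\to\bar c$ and the law of $\lambda/m$ under $\pi_m$ tends to some $\pi$. No $\delta_h$ has $\pi_m$-average risk below $M(m)$, so $\mathcal I(\pi)\le\bar c$.

A law with finite $\mathcal I$ has no atom at $0$. Indeed, for $\psi=t\,1_{(w_0,\infty)}$ and $w_0\to\infty$, the function $G_\psi$ tends boundedly to $2pt\,1_{\{0\}}$ on $[0,1]$, and $t$ is arbitrary.

{\it Step 2: the limit of the minimax estimators.} By (\ref{gain}) and Lemma \ref{bayes}, $\psi_m$ is given by (\ref{psipi}) with $\pi$ replaced by the marginal law of $\|X\|/m$ under $\pi_m$. This law also tends to $\pi$. Hence $\psi_m\to\psi:=\psi_\pi$ locally uniformly on $(0,\infty)$.

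The function $\psi$ is continuous on $[0,\infty)$, and $e^{-\eta w}\psi(w)\to0$ as $w\to\infty$ for every $\eta>0$. To see this, note that the ratio in (\ref{psipi}) is bounded if $0$ is not in the support of $\pi$. Otherwise, its denominator decreases more slowly than any exponential. It follows that $G_\psi$ and $B(\ell)=\int\psi\phi_\ell\,dw$ are analytic on $(0,\infty)$. We claim that
\begin{equation}\label{two}
G_\psi(\ell)\ge\bar c\qquad\hbox{and}\qquad B(\ell)\ge K:=\frac{\bar c}{2p},\qquad 0<\ell\le1 .
\end{equation}

Fix $\ell$, take $\theta$ of length $m\ell$ along the first axis, and put $\xi=(\theta+Z)/m$ and $Y_m=\psi_m(W)1\{\|\xi\|\ge\ell/2\}$. The discarded event has probability exponentially small in $m^2$, while $|\psi_m|\le m^2+m^4$. Therefore (\ref{gain}) gives
\[
E[2(p+k-S^2)Y_m-\|\xi\|^2Y_m^2]\ge c_m-o(1)>0 .
\]
As $E(p+k-S^2)^2=p^2+2k$, the Cauchy--Schwarz inequality yields, for all large $m$,
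\begin{equation}\label{L2}
\frac{\ell^2}4\,EY_m^2\le E[\|\xi\|^2Y_m^2]\le\frac{16(p^2+2k)}{\ell^2}.
\end{equation}
Now $Y_m\to\psi(S^2/\ell^2)$ almost surely. Uniform integrability for the linear term and Fatou's lemma for the quadratic term give the first half of (\ref{two}).

For the second half, write the bias of the minimax estimator as $-\beta_m(\|\theta\|)\theta/m^2$. The risk of $X+g$ is $p+E\|g\|^2+2\,{\rm div}_\theta Eg$. Hence ${\rm div}\{\beta_m(\|\theta\|)\theta\}\ge c_m/2$ on the ball of radius $m$. The divergence theorem on the ball of radius $m\ell$ gives $\beta_m(m\ell)\ge c_m/(2p)$. By (\ref{L2}), $\beta_m(m\ell)=E[\xi_1\psi_m(W)]/\ell\to B(\ell)$. This proves (\ref{two}).

{\it Step 3: correction near the origin.} The function $\psi$ need not belong to $\mathcal C$. However,
\[
\psi^\eta(w)=e^{-\eta w/2}\psi(w)+(1-e^{-\eta w/2})K
\]
does, for every $\eta>0$. Put $\tilde\ell^2=\ell^2+\eta$ and $s=\ell^2/\tilde\ell^2$, so that $e^{-\eta w/2}\phi_\ell=s^{k/2}\phi_{\tilde\ell}$. Then
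\[
\int e^{-\eta w/2}\{2(p+k-\ell^2w)\psi-\ell^2\psi^2\}\phi_\ell\,dw
=s^{k/2}\{sG_\psi(\tilde\ell)+2(1-s)(p+k)B(\tilde\ell)\}.
\]
The same identity holds for the constant function $K$, for which $G_K(\ell)=\bar c-\ell^2K^2$. Bounding $(\psi^\eta)^2$ by convexity, we obtain
\begin{align*}
G_{\psi^\eta}(\ell)\ \ge\ \bar c&-\ell^2(1-s^{k/2})K^2+s^{k/2+1}\{G_\psi(\tilde\ell)-\bar c\}\\
&+2(p+k)s^{k/2}(1-s)\{B(\tilde\ell)-K\}.
\end{align*}
Here $\ell^2(1-s^{k/2})\le k\eta$. By (\ref{two}), the last two terms are nonnegative if $\tilde\ell\le1$. By continuity, they are at least $-o(1)$ if $1<\tilde\ell^2\le1+\eta$. Therefore
\begin{equation}\label{glue}
\liminf_{\eta\to0}\ \min_{0\le\ell\le1}G_{\psi^\eta}(\ell)\ge\bar c .
\end{equation}
So $c\ge\bar c$, which with Step 1 proves {\bf (a)}. By (\ref{defc}), $\mathcal I\ge c$ for every law on $[0,1]$. Thus $\pi$ minimizes $\mathcal I$.

{\it Step 4: proof of {\bf (b)}.} Let $\pi'$ be any minimizer. By (\ref{glue}), $\int G_{\psi^\eta}d\pi'\to c$. For continuous $g$ with compact support in $(0,\infty)$, we have $\int G_{\psi^\eta+g}\,d\pi'\le c$. Subtracting and letting $\eta\to0$ gives
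\[
\iint\{2(p+k-\ell^2w-\ell^2\psi)g-\ell^2g^2\}\phi_\ell\,dw\,d\pi'\le0 .
\]
This holds for every real multiple of $g$, so the linear part vanishes. That is, $\psi_{\pi'}=\psi_\pi$. By (\ref{psipi}), the Laplace transforms in $\ell^2$ of $\ell^kd\pi$ and $\ell^kd\pi'$ have the same logarithmic derivative. Neither law has an atom at $0$, so $\pi'=\pi$. All subsequential limits therefore coincide, which proves {\bf (b)}.

{\it Step 5: proof of {\bf (c)}.} We have $G_{\psi^\eta}\to G_\psi$ pointwise on $(0,1]$. By (\ref{glue}) and Fatou's lemma, $\int G_\psi\,d\pi\le c$. With (\ref{two}), this shows that $\pi$ is carried by the set where $G_\psi=c$. Completing the square gives $G_\psi(\ell)\le(p^2+2k)/\ell^2$ for all $\ell>0$. The analytic function $G_\psi$ is thus not identically $c$, and the support of $\pi$ has no accumulation point in $(0,1]$.

If the support were finite, we would have $\psi(w)=-w+O(1)$. Then $B(\ell)=-k/\ell^2+O(1)$, contrary to (\ref{two}). Finally, the function $g_t(w)=t^{-2}g(t^2w)$ satisfies $G_{g_t}(t\ell)=t^{-2}G_g(\ell)$. So dilating a law by a factor $t$ divides $\mathcal I$ by $t^2$, and the largest atom of the minimizer must be $1$.

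{\it Step 6: proof of {\bf (d)}.} Let $\Delta_m(x)=m^2\{R(m\sqrt x,\delta_{\pi_m})-M(m)\}$, and regard $\psi_m$ as a function of $u$. With $z=m^2x/2$, Lemma \ref{risk}(b) gives
\[
\Delta_m(x)=c_m+2ae^{-z}E_0\Big[\Big\{\frac{u\psi_m^2}{m^2}+2(1-u)\psi_m\Big\}F(a+1,b,zu)-2\psi_mF(a,b,zu)\Big],
\]
which is entire in $x$. Let $a'\in\{a,a+1\}$. As $|z|\to\infty$ with $|\arg z|\le\pi/4$, we have $F(a',b,z)\sim\Gamma(b)e^zz^{a'-b}/\Gamma(a')$ (Abramowitz and Stegun, 1964, 13.1.4). So $|F(a',b,z)|\le Ce^{{\rm Re}\,z}(1+|z|)^{a'-b}$ in this sector, and the reverse inequality holds on $[0,\infty)$ with another constant.

Fix $\ell\in(0,1]$ and put $z_1=m^2\ell^2/2$. For $x$ in the sector with ${\rm Re}\,x\ge\ell^2$, and for $0\le u\le1$, these bounds give
\[
|e^{-z}F(a',b,zu)|\le C(|x|/\ell^2)^\kappa\,e^{-z_1}F(a',b,z_1u).
\]
Consequently,
\[
|\Delta_m(x)|\le c_m+C(|x|/\ell^2)^\kappa\,E_{m\ell}\big[\|\xi\|^2\psi_m^2+2(S^2+p+k)|\psi_m|\big].
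\]
The expectation stays bounded by (\ref{L2}). Thus the $\Delta_m$ form a normal family in the open sector as $m\to\infty$. No limit vanishes identically, since $\Delta_m(x)\ge c_m-(p^2+2p+2k)/x$ for $x>0$ by Lemma \ref{risk}(c). By Hurwitz's theorem, the number of zeros of $\Delta_m$ in $[\epsilon^2,1]$ stays bounded. Every support point of $\pi_m$ in $[\epsilon m,m]$ gives such a zero. \qed

\medskip
We next compare $c(p,k)$ with the constant in (\ref{bickel}). The upper bound uses the differential inequality method of Hodges and Lehmann (1951) and Brown and Low (1991). The lower bound starts from the Bessel function estimator behind (\ref{bickel}) and adds a jump near the boundary.

\begin{theorem}\label{constant}
Let $c=c(p,k)$.
\begin{enumerate}
\item[{\bf (a)}] For all $(p,k)$, we have $p^2\le c\le p^2+2k$, $\ c<4\gamma_p^2$, and
\[
\sqrt c\ \frac{J_{p/2}(\sqrt c/2)}{J_{p/2-1}(\sqrt c/2)}\le p+\sqrt{p^2+2k-c}\,.
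\]
\item[{\bf (b)}] For fixed $p$ and all large $k$,
\[
\frac{4\gamma_p^2}{(1+4/\sqrt k)^2}\le c\le\frac{4\gamma_p^2}{(1+1/\sqrt k)^2}\,.
\]
\item[{\bf (c)}] For fixed $k$, $c=p^2+2k-o(1)$ as $p\to\infty$.
\end{enumerate}
\end{theorem}

\noindent{\bf Proof.} For $\omega>0$ and $0\le t<\gamma_p/\omega$, let
\[
\zeta(t)=\frac{2\omega J_b(\omega t)}{tJ_{b-1}(\omega t)}=\sum_{n\ge1}\frac{4\omega^2}{x_n^2-\omega^2t^2},
\]
where the $x_n$ are the positive zeros of $J_{b-1}$ (Watson, 1944, Section 15.41). This function is positive and increasing, and it tends to infinity at $\gamma_p/\omega$. If $t\to1$ and $\omega\to\gamma_p$, then $\zeta(t)\sim2/(\gamma_p/\omega-t)$. Bessel's equation gives
\begin{equation}\label{riccati}
2p\zeta+2t\zeta'-t^2\zeta^2=4\omega^2 .
\end{equation}

{\bf (a)} Let $\psi$ and $B$ be as in the preceding proof. We have $\ell B'(\ell)=\int(k-\ell^2w)\psi\phi_\ell\,dw$, so the variance of $\psi$ under $\phi_\ell$ is at least $(\ell B')^2/(2k)$. By (\ref{two}),
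\begin{equation}\label{ineq}
c\le2pB+2\ell B'-\ell^2B^2-\frac{\ell^4B'^2}{2k},\qquad 0<\ell\le1 .
\end{equation}
At $\ell=1$, maximizing over $B'$ gives $(B(1)-p)^2\le p^2+2k-c$.

Take $\omega=\sqrt c/2$. It suffices to show that $\zeta\le B$ on $(0,\min\{1,\gamma_p/\omega\})$, since this forces $\omega<\gamma_p$ and $\zeta(1)\le B(1)$. By (\ref{riccati}) and (\ref{ineq}), the function $Y=\ell^p(B-\zeta)$ satisfies $Y'\ge\frac12\ell(B+\zeta)Y$. If $Y(\ell_0)<0$, then
\[
Y(\ell)\le Y(\ell_0)\exp\Big\{-\frac12\int_\ell^{\ell_0}t\,(B+\zeta)\,dt\Big\}<0,\qquad 0<\ell\le\ell_0 .
\]
Then $0<B<\zeta$ on $(0,\ell_0]$. So the integral is bounded, and $Y$ stays away from $0$. But $|Y|\le\ell^p\zeta\to0$ as $\ell\to0$, a contradiction.

{\bf (b)} Take $\omega=\gamma_p/(1+4/\sqrt k)$, $t_0=1+2/\sqrt k$, $w_0=k/t_0^2$ and $\beta=\zeta(t_0)$. Then $\beta\sim\sqrt k$ and $k-w_0\sim4\sqrt k$. Define $\psi\in\mathcal C$ by
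\[
\psi(w)=\zeta(\sqrt{k/w})\quad(w\ge w_0),\qquad\psi(w)=2\beta\quad(w<w_0).
\]
We have $\ell^2\phi_\ell=\frac{k-2}w\phi_\ell-2\phi_\ell'$ and $(k-\ell^2w)\phi_\ell=2(w\phi_\ell)'$. With $P_\ell=\int_0^{w_0}\phi_\ell\,dw$, integration by parts gives
\begin{align*}
G_\psi(\ell)={}&\int_{w_0}^\infty\Big\{2p\psi-4w\psi'-\frac{k-2}w\psi^2-4\psi\psi'\Big\}\phi_\ell\,dw\\
&+(4p\beta-4\ell^2\beta^2)P_\ell+(4w_0\beta-2\beta^2)\phi_\ell(w_0).
\end{align*}
The expression in braces is at least $4\omega^2$, by (\ref{riccati}) and $\psi'\le0$. Also $4p\beta\ge4p\zeta(0)=8\omega^2$. For $\ell\le1$, the second identity for $\phi_\ell$ gives $(k-w_0)P_\ell\le2w_0\phi_\ell(w_0)$. Hence
\[
G_\psi(\ell)\ge4\omega^2+4w_0\beta\,\phi_\ell(w_0)\Big\{1-\frac\beta{2w_0}-\frac{2\beta}{k-w_0}\Big\}.
\]
The last factor tends to $1/2$, which proves the lower bound. Now take $\omega=\sqrt c/2$, which we have just shown tends to $\gamma_p$. Part {\bf (a)} gives $2/(\gamma_p/\omega-1)\le(1+o(1))\sqrt{2k}$, and the upper bound follows.

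{\bf (c)} Let $p\ge k$ and $\psi(w)=\max\{p+k-w,3p/4\}$. Since $\psi$ is nonincreasing, $G_\psi(\ell)\ge\int(2p\psi-\ell^2\psi^2)\phi_\ell\,dw$. For $\ell^2\le1/2$, this is at least $39p^2/32$. For $1/2\le\ell^2\le1$, replacing $\psi$ by $p+k-w$ changes $G_\psi$ by an amount exponentially small in $p$, and gives
\[
(p+k)^2(2-\ell^2)-k(k+2p-2)/\ell^2 .
\]
For large $p$, this decreases in $\ell$ on that range, and it equals $p^2+2k$ at $\ell=1$. \qed

\begin{example}
For $p=1$, part (a) reads $\sqrt c\,\tan(\sqrt c/2)\le1+\sqrt{1+2k-c}$. It gives $c(1,10)<5.3$ and $c(1,100)<7.7$, against $\pi^2\approx9.87$ for known variance. Even with $100$ residual degrees of freedom, more than a fifth of the second order gain over $X$ is lost.
\end{example}

\subsection{Minimaxity of the boundary uniform estimator}

The endpoint criterion below is the one used for known variance by Casella and Strawderman (1981), Berry (1990), and Marchand and Perron (2002). Lemmas \ref{convex} and \ref{ends} justify it for unknown variance.

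\begin{theorem}\label{cutoff}
Let $k\ge1$.
\begin{enumerate}
\item[{\bf (a)}] For every $p\ge1$ and $m\le\sqrt p$, $\delta_{BU}$ is the unique minimax estimator on $\Theta(m)$.
\item[{\bf (b)}] For $p\ge2$, the equation $R(0,\delta_{BU})=R(m,\delta_{BU})$ has a unique positive root $m_0(p,k)$, and $m_0(p,k)>\sqrt p$. The estimator $\delta_{BU}$ is minimax on $\Theta(m)$ if and only if $m\le m_0(p,k)$.
\end{enumerate}
\end{theorem}

\noindent{\bf Proof.} If the risk of $\delta_{BU}$ on $[0,m]$ is largest at $m$, then $r(\pi)\le R(m,\delta_{BU})$ for all $\pi$. So $\pi_m$ is the point mass at $m$, and $\delta_{BU}$ is minimax. Conversely, if $\delta_{BU}$ is minimax, then $\pi_m$ is this point mass by Theorem \ref{structure} and Lemma \ref{bayes}, and the risk is largest at $m$. In the cases covered by Lemma \ref{convex}, minimaxity is therefore equivalent to $\rho_0\le\rho_1$.

For $p=1$, apply Lemma \ref{ends}(b). For $p\ge2$, Lemma \ref{ends} shows that $\rho_0-\rho_1$ has exactly one zero, that it lies beyond $m=\sqrt p$, and that the sign changes there from negative to positive. \qed

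\begin{corollary}\label{highdim}
Let $q=k/(p+k)$, and let $t_q$ be the unique root in $(0,1)$ of $qt(t^2+t-1)=1-t$. As $p\to\infty$, uniformly in $k\ge1$,
\[
m_0^2(p,k)\sim p\,\frac{t_q^2}{1-t_q^2}\,.
\]
In particular, $m_0(p,k)\sim p/\sqrt{2k}$ when $k=o(p)$.
\end{corollary}

\noindent{\bf Proof.} Passing to subsequences, we may suppose that $q\to q_0\in[0,1]$. By Theorem \ref{cutoff}, it suffices to find the sign of $\rho_0-\rho_1$ at $m^2=p\tau$, where $\tau=s/q$ and $s>0$ is fixed. Lemma \ref{risk}(c) and the linear estimator give
\[
0\le\frac1{\rho_1}-1-\frac1\tau\le\frac1{p-1}\min\Big\{1,\frac{2(p+k)}{p\tau}\Big\}.
\]
Lemma \ref{shape}(a) gives, uniformly in $u$,
\begin{equation}\label{approx}
\tau(1-uh)=h\Big\{1+\frac kp\,uh+O(1/p)\Big\}.
\end{equation}

Suppose that $q_0>0$, and write $\tau$ also for its limit. Under $E_1$, we have $u\to1-q_0$ and $ku/p\to q_0$ in probability, and $h$ is bounded. So $\rho_0\to t^2$, where $t>0$ solves $\tau\{1-(1-q_0)t\}=t(1+q_0t)$. Also $\rho_1\to\tau/(1+\tau)$. The difference of these limits has the sign of $q_0t(t^2+t-1)-(1-t)$, that is, of $t-t_{q_0}$. As $t$ increases with $\tau$, the sign changes at $\tau=t_{q_0}^2/(1-t_{q_0}^2)$.

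Suppose that $q_0=0$. Since $uh<1$, (\ref{approx}) gives $1/h=u+(1+o(1))/\tau$ uniformly in $u$. We have
\[
E_1u^{-2}=\frac{a(a-1)}{b(b-1)}=1+2q+o(q),\qquad E_1u^{-4}\to1 .
\]
A Taylor expansion gives $\rho_0=1+2q-2/\tau+o(q)$, while $\rho_1=1-1/\tau+o(q)$. The sign thus changes at $s=1/2$. This agrees with $t_q^2/(1-t_q^2)\sim1/(2q)$ as $q\to0$. \qed

\begin{example}
As $p\to\infty$, the cutoff is about $1.384\sqrt p$ for $k=p$. For $k/p\to\infty$, it is about $1.151\sqrt p$, the known variance value of Marchand and Perron (2002).
\end{example}

\section{Concluding Remarks}

With a bounded signal to noise ratio and fixed $k$, not knowing the variance changes the minimax solution even as $m\to\infty$. The second order gain over $X$ is smaller, the least favourable prior stays discrete, and the boundary sphere keeps positive mass.

Small values of $k$ with large $p$ arise when the whole covariance matrix $\Sigma$ is unknown. Let $A$ be an independent Wishart matrix with $n\ge p$ degrees of freedom, and let the loss be $(d-\theta)'\Sigma^{-1}(d-\theta)$. Given $X$, the statistic $X'A^{-1}X$ is distributed as $X'\Sigma^{-1}X/\chi^2_{n-p+1}$. Our results with $k=n-p+1$ therefore describe the minimax solution under $\theta'\Sigma^{-1}\theta\le m^2$ among estimators of the form $g(X'A^{-1}X)X$. We make no claim about other estimators in that model.

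Several questions remain. We have a variational formula and bounds for $c(p,k)$, but no closed form. The total number of support points of $\pi_m$ tends to infinity by Theorem \ref{large}, but we have not found its order, nor the rate at which $\ell_i\to0$. Finally, for $p=1$ we have shown that $\delta_{BU}$ is minimax when $m\le1$, but have not determined the exact cutoff.

\subsection*{References}
\small
\begin{description}
\item Abramowitz, M. \& Stegun, I. (1964). {\it Handbook of Mathematical Functions}. National Bureau of Standards, Washington.
\item Berkhin, P.E. \& Levit, B.Ya. (1980). Second-order asymptotically minimax estimates for the mean of a normal population. {\it Problems of Information Transmission}, {\bf 16}, 212--229.
\item Berry, J.C. (1990). Minimax estimation of a bounded normal mean vector. {\it Journal of Multivariate Analysis}, {\bf 35}, 130--139.
\item Bickel, P.J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. {\it Annals of Statistics}, {\bf 9}, 1301--1309.
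\item Brown, L.D. \& Low, M.G. (1991). Information inequality bounds on the minimax risk (with an application to nonparametric regression). {\it Annals of Statistics}, {\bf 19}, 329--337.
\item Casella, G. \& Strawderman, W.E. (1981). Estimating a bounded normal mean. {\it Annals of Statistics}, {\bf 9}, 870--878.
\item Ghosh, M.N. (1964). Uniform approximation of minimax point estimates. {\it Annals of Mathematical Statistics}, {\bf 35}, 1031--1047.
\item Hodges, J.L. \& Lehmann, E.L. (1951). Some applications of the Cram\'er--Rao inequality. {\it Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability}, 13--22.
\item Kariya, T., Giri, N. \& Perron, F. (1988). Equivariant estimation of a mean vector $\mu$ of $N(\mu,\Sigma)$ with $\mu'\Sigma^{-1}\mu=1$ or $\Sigma^{-1/2}\mu=c$ or $\Sigma=\sigma^2\mu'\mu I$. {\it Journal of Multivariate Analysis}, {\bf 27}, 270--283.
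\item Kortbi, O. \& Marchand, \'E. (2012). Estimation of a multivariate normal mean with a bounded signal to noise ratio. arXiv:1204.6054.
\item Kubokawa, T. (2005). Estimation of a mean of a normal distribution with a bounded coefficient of variation. {\it Sankhy\=a}, {\bf 67}, 499--525.
\item Levit, B.Ya. (1980). On asymptotic minimax estimates of the second order. {\it Theory of Probability and its Applications}, {\bf 25}, 552--568.
\item Marchand, \'E. (1993). Estimation of a multivariate mean with constraints on the norm. {\it Canadian Journal of Statistics}, {\bf 21}, 359--366.
\item Marchand, \'E. \& Perron, F. (2002). On the minimax estimator of a bounded normal mean. {\it Statistics \& Probability Letters}, {\bf 58}, 327--333.
\item Marchand, \'E. \& Strawderman, W.E. (2012). A unified minimax result for restricted parameter spaces. {\it Bernoulli}, {\bf 18}, 635--643.
\item Maruyama, Y. \& Strawderman, W.E. (2020). Admissible estimators of a multivariate normal mean vector when the scale is unknown. arXiv:2003.08571.
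\item Stein, C. (1959). The admissibility of Pitman's estimator of a single location parameter. {\it Annals of Mathematical Statistics}, {\bf 30}, 970--979.
\item Watson, G.N. (1944). {\it A Treatise on the Theory of Bessel Functions}, second edition. Cambridge University Press.
\end{description}

\end{document}
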